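# The Coordination Value of Limited Renewable Energy Storage in Decentralized Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a battery is worth in a $K$-pair interference network when AC power is free. We use the model of Huang and Lau, in which each transmitter chooses its power from its current local channel state, data queue and energy queue, and has no other memory. A central scheduler gains nothing from the battery. We show that the largest possible gain for decentralized transmitters, measured by the traffic carried with finite average delay, is a factor $\Theta(K)$. With reciprocal interference and a weak harvester, a finite battery lets them support every interior point of the centralized stability region. On conflict graphs, storage for three transmissions suffices, whatever the graph and the load. Without a battery, there is a network with centralized capacity $1/2$ per link in which every policy is limited to $O(1/K)$ per link, however it depends on the local queue length. This order is tight.

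## I. Introduction

Much is known about how interfering links can share a channel. In [2], the authors characterize the arrival rates that a central scheduler can stabilize. In [3], [4], this region is attained on conflict graphs by carrier sensing. In [5], the authors attain the scheduling region of the SINR model without message passing, and in [6], [7], nodes learn efficient operating points from their own payoffs. In [8], one slot of memory is shown to bring the throughput of a saturated collision channel arbitrarily close to one. However, all these schemes keep a protocol state, such as the previous action or a frame pattern.

Less is known without such a state. In [9], queue-dependent access probabilities are shown to stabilize the saturation region of slotted ALOHA. The impossibility results in [10], [11] concern backoff and acknowledgment-based protocols, in which an unbounded population of packets contends. We know of no earlier result that separates arbitrary functions of the local queue length from central scheduling by a factor growing with $K$.

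Renewable energy gives each transmitter a second queue, which is usually studied as a constraint on transmission [12], [13]. Huang and Lau [1] consider transmitters that can use both the grid and a battery. They restrict attention to *reactive* policies, which depend only on the current local state, and learn local optima within this class. They do not compare the class with centralized control.

Their model has an unusual feature. By choosing how to pay for a transmission, a node can move its battery level without changing its signal. This raises the question of whether the battery has any value when there is no energy to be saved. There are three technical difficulties.

- **Noisy Storage:** The battery is perturbed by the harvest, moves in bounded steps along a line, and can be lowered only by spending power.
- **No Observation of the Neighbors:** A reactive node does not sense the carrier. It sees its queue length, but not whether that length has just changed.
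- **Arbitrary Queue Dependence:** A converse must cover non-monotone policies, which might use the coupled data queues themselves as memory.

In this paper, we show that reactive policies with a battery attain the centralized region (Theorems 1 and 2), and that without one they can lose a factor of order $K$ (Theorem 3). The constructions build on three known ideas. Memoryless agents can store information in their environment [14]. Maximum-entropy schedules can be sampled by local reversible dynamics [3]. Rare transitions can make a finite-state device accurate [15], [6]. Our contributions are the realization of such dynamics in the two physical queues alone, and the matching converse.

## II. System Model

We follow [1], with unit frame length, integer units of data and energy, and unbounded data buffers. The channel, data and energy processes of all links are mutually independent and i.i.d. over frames.

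### A. Physical Layer Model

Transmitter $k$ spends a total power $P_k$ from a set $\mathcal A\subseteq\{0,\dots,b\}$ that contains $0$ and $b\ge1$.

**Assumption 1 (Channel Model).** The local channel state $H_k$ takes finitely many values. The service offered to link $k$ is an integer $R_k=r_k(H_k,P_1,\dots,P_K)\in[0,R_{\max}]$. It vanishes if $P_k=0$, and is nonincreasing in $P_j$ for $j\ne k$. ∎

This covers the SINR rate of [1], including circuit power, rounded down to whole units.

### B. Data Source Model and Data Queue Dynamics

**Assumption 2 (Data Source Model).** The arrival $A_k$ is a nonconstant, nonnegative integer random variable with mean $\lambda_k$ and finite variance. ∎

The data queue evolves as $Q_k(t+1)=[Q_k(t)-R_k(t)]^++A_k(t)$.

A *collision network* is the following special case, specified by an undirected conflict graph. Arrivals are Bernoulli, there is no fading, and $\mathcal A=\{0,b\}$. We have $R_k=1$ if $k$ transmits and none of its neighbors does, and $R_k=0$ otherwise.

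### C. Power Consumption Model

The transmitter takes an integer amount $0\le P_{k,e}\le\min(P_k,E_k)$ from its battery and the remainder $P_{k,ac}$ from the grid. With battery capacity $B$,

$$E_k(t+1)=\min\{E_k(t)-P_{k,e}(t)+X_k(t),\,B\}.$$

The harvest $X_k\in\{0,\dots,b\}$ has mean $\overline X_k$ and largest possible value $x_k$.

## III. Decentralized Power Control

### A. Control Policy and Resource Constraints

**Definition 1 (Reactive Policy [1]).** Under a reactive policy, the transmitters draw their actions $(P_{k,ac},P_{k,e})$ independently, each from a fixed distribution determined by its current $(H_k,Q_k,E_k)$. ∎

**Definition 2 (Supported Traffic).** Let $P_k^0\in(0,\infty]$ be the AC power budgets. A policy *supports* the traffic if, starting from empty queues and full batteries, every link satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q_k(t)<\infty,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,P_{k,ac}(t)\le P_k^0 .\qquad∎$$

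The first condition says that the average delay in [1] is finite.

### B. Centralized Benchmark

A *rule* $u_k$ maps channel states to $\mathcal A$. Let $\bar p_k(u_k)$ be its mean power, and let $\bar r_k(\mathbf u)$ be the mean service under a profile $\mathbf u$ of rules. Both functions extend multilinearly to independent random rules. Let $\Lambda(\mathbf P^0)$ be the set of positive vectors $\boldsymbol\lambda$ for which some distribution $\sigma$ on profiles satisfies

$$\mathbb E_\sigma\bar r_k>\lambda_k,\qquad \mathbb E_\sigma\bar p_k<P_k^0\qquad\text{for all }k.\tag{1}$$

A *central scheduler* picks a profile in each frame, knowing all queues, all batteries and the entire past. Reactive policies are a special case. The following bounds are standard.

**Lemma 1 (Elementary Bounds).**

1. If a central scheduler supports the traffic, then $\boldsymbol\lambda$ lies in the closure of $\Lambda(\mathbf P^0+\overline{\mathbf X})$.
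2. If $eK\boldsymbol\lambda\in\Lambda(\mathbf P^0)$, then a reactive policy with $B=0$ supports the traffic.

*Proof:* See Appendix A.

### C. Problem Formulation

**Problem 1 (Value of Storage).** How much of $\Lambda(\mathbf P^0)$ can reactive policies support with a battery, and how much without one? ∎

**Remark 1 (Free AC Power).** If all $P_k^0=\infty$, then $\Lambda(\mathbf P^0)=\Lambda(\mathbf P^0+\overline{\mathbf X})$. A central scheduler attains this region by sampling from $\sigma$, so any gain from storage is a gain in coordination. ∎

## IV. Decentralized Solution with Energy Storage

### A. Power Control for General Networks

Let $\mathcal N_k$ be the set of links $j\neq k$ such that $\bar r_k$ depends on $u_j$.

**Assumption 3 (Reciprocal Interference).** $j\in\mathcal N_k$ if and only if $k\in\mathcal N_j$. ∎

**Assumption 4 (Weak Harvester).** $\Pr\{X_k=0\}>0$, $1\le x_k<b$, and $\overline X_k<\bar p_k(u)$ for every nonzero rule $u$. ∎

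Assumption 3 does not require equal gains in the two directions. Without fading, the last condition in Assumption 4 says that the harvester alone cannot sustain the lowest positive power level.

Each battery will hold a *label* $c_k$, which selects a random rule. Write $\mathbf e_k$ for the $k$-th unit vector.

**Lemma 2 (Locally Decodable Labels).** Let $\boldsymbol\lambda\in\Lambda(\mathbf P^0)$, and let Assumptions 1–4 hold. There exist label sets $\{0,\dots,I_k\}$, a strictly positive distribution $\pi$ on label vectors $\mathbf c$, and full-support distributions $\xi_{k,i}$ on rules with the following properties, where $\xi_{\mathbf c}=(\xi_{k,c_k})_k$.

- (a) $\mathbb E_\pi\bar r_k(\xi_{\mathbf c})>\lambda_k$ and $\mathbb E_\pi\bar p_k(\xi_{k,c_k})<P_k^0$.
- (b) $\bar p_k(\xi_{k,i})>\overline X_k$ for $i\ge1$.
- (c) For $c_k\geq 1$, the ratio $\pi(\mathbf c-\mathbf e_k)/\pi(\mathbf c)$ depends only on $c_k$ and $(c_j)_{j\in\mathcal N_k}$.
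- (d) For fixed $c_k$, the number $\bar r_k(\xi_{\mathbf c})$ is an injective function of $(c_j)_{j\in\mathcal N_k}$.

*Proof:* See Appendix B.

By (d), the drift of a data queue identifies the labels of its neighbors. By (c), this is all that a node needs in order to take part in sampling $\pi$. The next algorithm measures the drift, using the battery as a frame counter.

**Algorithm 1 (Per-user Reactive Power Control).** The parameters are positive integers $W>b$, $n_1$ and $n_2$, an odd prime $L$, and small $\gamma,\rho>0$. At transmitter $k$, put $x=x_k$, $n=n_1+n_2+1$ and $D=(W+n)x$. We require $B\ge I_kD$.

- **Step 1, Reading the Battery:** The label is $i=\lceil (B-E_k)/D\rceil$. The *offset* is $y=E_k-(B-iD)\in\{0,\dots,D-1\}$.
- **Step 2, Default Action:** If $y\le(W-1)x$, draw $u\sim\xi_{k,i}$ and set $P_k=u(H_k)$. Otherwise set $P_k=b$. In both cases $P_{k,e}=\min(P_k,y)$. Let $\omega_{k,i}$ be the stationary law of the offset under this action. Steps 3 and 4 occasionally replace it by a *special* action.
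- **Step 3, Dropping:** If $y=0$ and $i<I_k$, then with probability $\gamma\rho^n/\omega_{k,i}(0)$ set $P_k=P_{k,e}=b$.
- **Step 4, Climbing:** If $i\ge1$ and $y=(W+j)x$ with $0\le j<n$, then with the probability in the table set $P_{k,e}=0$ and use the listed power.

| Rung | Probability | Power $P_k$ |
|---|---|---|
| $j<n_1$ | $\rho$ | $0$ |
| $j=n_1$ | $\rho\,\mathbf 1\{Q_k\equiv0 \bmod L\}$ | $u(H_k)$, $u\sim\xi_{k,i}$ |
| $n_1<j<n-1$ | $\rho$ | $u(H_k)$, $u\sim\xi_{k,i}$ |
| $j=n-1$ | $\rho\,\varphi$ | $0$ |

To define $\varphi$, let $\Delta\in(-L/2,L/2)$ be congruent to $Q_k$ modulo $L$. Among label vectors with $\hat c_k=i$, let $\hat{\mathbf c}$ minimize $|\Delta/n_2-\lambda_k+\bar r_k(\xi_{\hat{\mathbf c}})|$. Set

$$\varphi=\frac{\gamma L}{\omega_{k,i}(Wx)\Pr\{X_k=x\}^n}\cdot\frac{\pi(\hat{\mathbf c}-\mathbf e_k)}{\pi(\hat{\mathbf c})}.\qquad∎\tag{2}$$

**Remark 2 (Interpretation of Algorithm 1).** For small $\rho$, almost every successful climb takes exactly $n$ frames. The first $n_1$ frames fill the queue and randomize its residue. Rung $n_1$ then passes only residue zero. The residue on the last rung is therefore the change in the queue over $n_2$ frames. ∎

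**Theorem 1 (Reactive Policies Attain the Centralized Region).** Let Assumptions 1–4 hold and let $\boldsymbol\lambda\in\Lambda(\mathbf P^0)$. There is a finite $B_0$ such that, for every $B\ge B_0$, Algorithm 1 with suitable parameters supports the traffic.

*Proof:* See Appendix C.

### B. Power Control for Collision Networks

In Theorem 1, $B_0$ depends on the network and the load. In collision networks this dependence disappears, and the harvester need not be weak.

**Algorithm 2 (Per-user Control with a Small Battery).** The parameters are an integer $L$ and numbers $\kappa_k,\rho>0$. Put $x=x_k$ and $y=E_k-(B-2b-x)$. The link is *on* if $y\le x$ and *off* otherwise. By default, an on link transmits with $P_{k,e}=y$, and an off link is silent. There are three special actions.

- **Probing:** If $y=x+2b$ and $Q_k$ is a positive multiple of $L$, then with probability $\rho$ transmit with $P_{k,e}=b$.
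- **Confirming:** If $y=x+b$ and $Q_k\equiv-1\pmod L$, then with probability $\rho$ transmit with $P_{k,e}=b$.
- **Releasing:** If $y=x$, then with probability $\rho^2\kappa_k/L$ transmit with $P_{k,e}=0$. ∎

Here the battery records that a probe was sent, and the queue records whether it succeeded.

**Theorem 2 (Storage for Three Transmissions Suffices).** Consider any collision network with $0<\Pr\{X_k=0\}<1$ for all $k$, and let $B\ge3b$. For every $\boldsymbol\lambda\in\Lambda(\mathbf P^0)$, Algorithm 2 with suitable parameters supports the traffic.

*Proof:* See Appendix D.

## V. Performance Limit without Energy Storage

The *two-group network* is the collision network with $K=2M$ links in two groups of size $M$, where two links conflict exactly when they belong to different groups. All links have arrival rate $\lambda$. A central scheduler supports every $\lambda<1/2$ by alternating the groups.

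This network arises from the rate $\lfloor\log_2(1+\mathrm{SINR})\rfloor$ at SNR $2$. Take the gains between groups equal to the direct gain, and the gains within a group at most $1/K$ of it.

When $B=0$, a reactive policy is an arbitrary family of transmission probabilities $p_k(q)$, $q=0,1,2,\dots$

**Theorem 3 (Converse without Storage).** If a reactive policy with $B=0$ supports rate $\lambda$ in the two-group network, then

$$\lambda\le\min\left\{\sqrt{\frac{2}{eK}},\ \frac{10^6}{K}\right\}.\tag{3}$$

The same bound holds for every $B$ if $X_k\equiv0$ for all $k$, or if $X_k\equiv b$ for all $k$.

*Proof:* See Appendix E.

The first term in (3) is below $1/2$ from $K=4$ on. The second has the right order, and its constant is not optimized.

**Remark 3 (Interpretation of Theorem 3).** A stable queue must come down through every level that it goes up through. A silent link is thus typically one arrival away from a level at which it transmits. When $M\lambda$ is large, some link in the group keeps receiving that arrival. With a battery, the way up and the way down can be different states. ∎

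## VI. Comparison

**Corollary 1 (Value of Storage).** With free AC power, the largest factor by which batteries can increase the traffic supported by reactive policies in a $K$-link network is $\Theta(K)$.

*Proof:* If $\boldsymbol\lambda$ is supported with batteries, then by Lemma 1 traffic with rates $\boldsymbol\lambda/(3K)$ is supported without them. Theorems 2 and 3 give a gain of order $K$ in the two-group network. For odd $K$, add an isolated link. ∎

For the two-group network with free AC power, the results are as follows.

| Scheme | Supremum of supported $\lambda$ |
|---|---|
| Central scheduler | $1/2$ |
| Reactive, $B=3b$, $0<\Pr\{X_k=0\}<1$ | $1/2$ |
| Reactive, no battery | $\Theta(1/K)$ |
| Reactive, any $B$, $X_k\equiv b$ | $\Theta(1/K)$ |

The last row shows that more renewable energy can reduce the supported traffic. A harvester that keeps the battery full erases the information stored in it.

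## VII. Conclusion

In this paper, we have shown that the battery in the model of [1] has a value for coordination even when energy is free. Under our assumptions it closes the whole gap between reactive and centralized stability regions, and this gap can be a factor of order $K$. Our policies are designed offline from the network statistics. Their delay is finite but may be very large, and we make no claim of delay optimality. The best delay attainable with a given battery remains open.

## Appendix A: Proof of Lemma 1

For part 1, choose horizons $T\to\infty$ along which $\mathbb E\sum_kQ_k(T)/T\to0$ and the time-averaged law of the profile converges to some $\sigma$. Conservation of data gives $\lambda_k\le\mathbb E_\sigma\bar r_k$. Conservation of energy gives $\mathbb E_\sigma\bar p_k\le P_k^0+\overline X_k$. Mixing in the zero profile with weight $\epsilon$ shows that $(1-2\epsilon)\boldsymbol\lambda\in\Lambda(\mathbf P^0+\overline{\mathbf X})$.

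For part 2, let $\sigma$ satisfy (1) for $eK\boldsymbol\lambda$. In each frame, link $k$ draws a rule from its marginal of $\sigma$ with probability $1/K$, and is silent otherwise. Its service is i.i.d. By monotonicity of $r_k$, the mean service is at least $K^{-1}(1-1/K)^{K-1}\mathbb E_\sigma\bar r_k>\lambda_k$. The power budget is also met. ∎

## Appendix B: Proof of Lemma 2

Since (1) is strict, we may take $\sigma$ with full support. Maximize entropy among distributions with the same means of all $\bar r_k$ and $\bar p_k$. A strictly positive feasible point exists, so the maximizer $\sigma^*$ is strictly positive. Lagrange multipliers then give

$$\sigma^*(\mathbf u)\propto\prod_kw_k(\mathbf u),\qquad w_k(\mathbf u)=\exp\big(\beta_k\bar r_k(\mathbf u)+\beta_k'\bar p_k(u_k)\big).$$

The factor $w_k$ depends only on the rules of $\mathcal N_k\cup\{k\}$, and equals one if $u_k=0$.

Let label $0$ stand for the zero rule. Let the other labels of $k$ enumerate the lists of rules $(v_j)_{j\in\mathcal N_k\cup\{k\}}$ with $v_k\ne0$. We regard $v_k$ as the link's own rule and the other entries as guesses of its neighbors' own rules. Define

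$$\pi(\mathbf c)\propto\epsilon^{\,\#\{\text{wrong guesses in }\mathbf c\}}\prod_{k:\,c_k\ne0}w_k(c_k).$$

Each profile has exactly one label vector without wrong guesses. Hence the law of the own rules tends to $\sigma^*$ as $\epsilon\to0$. Fix $\epsilon>0$ for which this law satisfies (1).

The factors that involve $c_k$ are $w_k$, the guesses made by $k$, and the guesses about $k$. By Assumption 3, the last are made by links in $\mathcal N_k$. This proves (c). Properties (a) and (b) hold whenever each $\xi_{k,i}$ is close enough to the point mass at the own rule of label $i$.

For (d), let $c_k=c_k'$ and $c_j\ne c_j'$ for some $j\in\mathcal N_k$. The difference $\bar r_k(\xi_{\mathbf c})-\bar r_k(\xi_{\mathbf c'})$ is a polynomial in the distributions $\xi$. Choose profiles $\mathbf u,\mathbf u'$ that differ only at $j$ and have $\bar r_k(\mathbf u)\ne\bar r_k(\mathbf u')$. Give every label of each link $l\ne j$ the rule $u_l$, and give $c_j$ and $c_j'$ the rules $u_j$ and $u_j'$. The polynomial is nonzero at this point, so it is nonzero on a dense open subset of the product of simplices. There are finitely many such polynomials. We can therefore satisfy (a), (b) and (d) together with full-support distributions. ∎

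## Appendix C: Proof of Theorem 1

We first prove a lemma that serves both algorithms. Consider policies indexed by $\rho$ on a common invariant set of states, in which each link takes a special action with conditional probability at most $\rho$. Suppose that a finite-valued function of $(\mathbf Q,\mathbf E)$, called the *phase*, determines a label vector $\mathbf c$. Suppose also that, when all links take default actions, the phase follows a Markov kernel $\Pi$ that preserves $\mathbf c$ and has exactly one stationary law $\omega_{\mathbf c}$ for each $\mathbf c$.

Put $T=\lceil\rho^{-n-1}\rceil$ and $\langle F\rangle=T^{-1}\sum_{t<T}\mathbb E F(t)$. For an indicator, we call this its *frequency*. Let $\mu(\mathbf c)$ be the frequency of $\mathbf c$, and $J(\mathbf c,\mathbf c')$ the frequency of a transition from $\mathbf c$ to $\mathbf c'$. Constants in $O(\rho^j)$ may depend on everything except $\rho$ and the initial state.

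**Lemma 3 (Averaging).**

1. The frequencies of the phases are $\sum_{\mathbf c}\mu(\mathbf c)\omega_{\mathbf c}+O(\rho)$.
2. Let $G$ be a Markov generator with a unique stationary law $\pi$. Suppose that for all $\mathbf c\ne\mathbf c'$,
$$\left|\frac{J(\mathbf c,\mathbf c')}{\gamma\rho^n}-\mu(\mathbf c)G(\mathbf c,\mathbf c')\right|\le\delta+O(\rho).\tag{4}$$
Then $\|\mu-\pi\|\le C_G\delta+O(\rho)$, where $C_G$ depends only on $G$.
3. If $\langle R_k\rangle\ge\lambda_k+\epsilon$ and $\langle P_k\rangle\le P_k^0$ for some $\epsilon>0$, all $k$ and all initial states, then the policy supports the traffic.

*Proof:* In finite dimension, the distance of a vector from the null space of a linear map is at most a constant times the norm of its image.

The vector $\nu$ of phase frequencies satisfies $\nu\Pi-\nu=O(\rho)$, and the null space of this map is spanned by the $\omega_{\mathbf c}$. This gives part 1.

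The numbers of entries to and exits from $\mathbf c$ differ by at most one. Thus (4) bounds $\|\mu G\|$ by a constant times $\delta$, plus $O(\rho)$. This gives part 2.

For part 3, square the inequality $Q_k(T)\le[Q_k(0)-\sum_{t<T}R_k(t)]^++\sum_{t<T}A_k(t)$. We obtain $\mathbb E Q_k(T)^2\le Q_k(0)^2-2\epsilon TQ_k(0)+C$, with $C$ independent of the initial state. Summing over consecutive blocks of $T$ frames bounds the average queue. The power constraint holds in each block. ∎

**Default dynamics.** In Algorithm 1, take the battery vector as the phase. Call the offsets $y\le Wx$ the *core*. Default actions preserve the label and the core. At offsets above $(W-1)x$ they lower $y$ by at least one, because $x<b$.

Label $0$ has only the offset $0$. For $i\ge1$, offset $0$ can be reached from every offset by using full power with no harvest, and it has a self-loop. So $\omega_{k,i}$ is unique, the chain is aperiodic, and $\omega_{k,i}(0)>0$. This law is supported on the core and does not depend on $n$. Also $\omega_{k,i}(Wx)>0$, since $W$ silent frames with harvest $x$ lead from $0$ to $Wx$. The default battery chains are independent, so Lemma 3 applies with $\omega_{\mathbf c}=\bigotimes_k\omega_{k,c_k}$.

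The offset has increments bounded by $b$. By Lemma 2(b), its drift for $y\ge b$ is at most a negative constant independent of $W$. Stationarity of $y^2$ then bounds the mean of $\omega_{k,i}$ uniformly in $W$. Hence $\omega_{k,i}\{y>(W-1)x\}=O(1/W)$. Under $\omega_{\mathbf c}$, the links therefore use independent rules whose laws are within $O(1/W)$ of $\xi_{\mathbf c}$.

**Choice of parameters.** Fix $W$ so large that this perturbation preserves Lemma 2(a), and changes each mean service by less than a quarter of the smallest gap in Lemma 2(d). Given $\delta\in(0,1)$, choose the remaining parameters in the following order.

1. Let link $k$ use $\xi_{k,c_k}$ for $n_2$ frames, while the others act by default from arbitrary core offsets. Let $S$ be the sum of $A_k-R_k$ over these frames. By the ergodic theorem, we can choose $n_2$ so that decoding with $\Delta=S$ identifies the labels of $\mathcal N_k$ with probability at least $1-\delta$. One choice covers the finitely many cases.
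2. Choose the prime $L$ so large that $|S|<L/2$ with probability at least $1-\delta$, and that no $A_k$ is constant modulo $L$. Sums of arrivals then become equidistributed modulo $L$.
3. Choose $n_1$ so large that, after $n_1$ silent frames from any queue length, both $\{Q_k\equiv0\}$ and $\{Q_k\equiv0,\ Q_k\ge n_2R_{\max}\}$ have probability within $\delta/L$ of $1/L$.
4. Choose $\gamma$ so small that $\varphi\le1$ and $\gamma\le\omega_{k,i}(0)$ in all cases.

Set $B_0=\max_kI_k(W+n)x_k$.

**Label transitions.** A drop always raises the label by one, since $x<b\le D$. By Lemma 3(1),

$$J(\mathbf c,\mathbf c+\mathbf e_k)=\gamma\rho^n\big(\mu(\mathbf c)+O(\rho)\big).\tag{5}$$

A label decreases only at the end of a stay above the core. A stay in progress at time $0$ contributes frequency at most $1/T$. Stays begun by a drop have frequency $O(\rho^n)$. Each needs a special action within $D$ frames to succeed, so these stays contribute $O(\rho^{n+1})$.

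Every other stay begins with a climbing action at offset $Wx$, and must gain $nx$ to succeed. A climbing action gains at most $x$, and a default action loses at least one. A successful stay is therefore of one of two kinds.

- It is a *straight climb*, consisting of $n$ consecutive climbing actions with harvest $x$.
- It contains at least $n+1$ climbing actions, with successive ones at most $D$ frames apart.

The second kind has frequency $O(\rho^{n+1})$. So do straight climbs during which another link is outside its core or takes a special action.

It remains to consider a start at offset $Wx$ and label vector $\mathbf c$, with the other links acting by default in their cores. The harvest of $k$ is independent of arrivals and channels. Thus a straight climb has probability

$$\rho^n\Pr\{X_k=x\}^n\ \mathbb E\big[\mathbf 1\{Q_k\equiv0\text{ at rung }n_1\}\,\varphi\big],$$

where the expectation is taken with link $k$ silent for $n_1$ frames and then using $\xi_{k,c_k}$ for $n_2$ frames.

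Suppose that $Q_k\equiv0$ and $Q_k\ge n_2R_{\max}$ at rung $n_1$. Then no service is wasted in the next $n_2$ frames, so $\Delta\equiv S\pmod L$. Conditionally on the past, the decoding is correct with probability at least $1-2\delta$. By (2), Lemma 2(c) and Lemma 3(1),

$$\left|\frac{J(\mathbf c,\mathbf c-\mathbf e_k)}{\gamma\rho^n}-\mu(\mathbf c)\frac{\pi(\mathbf c-\mathbf e_k)}{\pi(\mathbf c)}\right|\le C_\pi\delta+O(\rho),\tag{6}$$

where $C_\pi$ depends only on $\pi$. Each label changes with frequency $O(\rho^n)$. A simultaneous change needs an independent special action by another link, so such changes have frequency $O(\rho^{n+1})$.

**Conclusion.** Equations (5) and (6) give (4), with $C_\pi\delta$ in place of $\delta$, for the generator

$$G(\mathbf c,\mathbf c+\mathbf e_k)=1,\qquad G(\mathbf c,\mathbf c-\mathbf e_k)=\pi(\mathbf c-\mathbf e_k)/\pi(\mathbf c).$$

It is irreducible and reversible with respect to $\pi$, and does not depend on $\delta$. Taking first $\delta$ and then $\rho$ small makes $\mu$ arbitrarily close to $\pi$, uniformly in the initial state. By Lemma 3(1), Lemma 2(a) and the choice of $W$, the hypotheses of Lemma 3(3) hold. ∎

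## Appendix D: Proof of Theorem 2

In (1), replace each profile by the set of its successful links. This is an independent set, with the same service and no more power. Mix in a little of the uniform law on independent sets. As in [3], maximizing entropy with the marginals fixed gives a law $\pi(\mathbf c)\propto\prod_k\nu_k^{c_k}$ on independent sets, with all $\nu_k>0$, that satisfies (1).

We apply Lemma 3 with $n=2$, $\gamma=1/L$, and $c_k=1$ when link $k$ is on. Since $B\ge3b\ge2b+x$, the levels $0\le y\le x+2b$ exist, and they form an invariant set. The phase of an on link is $y$, and that of an off link is $(y,Q_k\bmod L)$. Under default actions these phases are independent aperiodic chains. In equilibrium, an on link has $y$ distributed as $X_k$, and an off link has a full battery and a uniform residue.

Write $h=\Pr\{X_k=0\}$. A link turns off exactly when a release is followed by a positive harvest. Hence

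$$J(\mathbf c,\mathbf c-\mathbf e_k)=\gamma\rho^2\big(\mu(\mathbf c)\,\kappa_k(1-h)\Pr\{X_k=x\}+O(\rho)\big).$$

Call a maximal run of frames in which $k$ is off and its battery is not full an *excursion*. A link can turn on only at the end of an excursion. Excursion lengths have geometric tails, uniformly for $\rho\le1/2$. So an excursion contains at least $j$ special actions with probability $O(\rho^j)$. Excursions begun by a release, or in progress at time $0$, thus lead to turn-ons with frequency $O(\rho^3)$. All other excursions begin with a probe.

The event that $k$ is off with $Q_k=0$ is entered only through a special action, and is left with probability at least $\lambda_k$ per frame. Its frequency is therefore $O(\rho)$. Consequently, probes by $k$ at label vector $\mathbf c$ have frequency $\rho\,(\mu(\mathbf c)/L+O(\rho))$.

Consider such a probe. Up to events of probability $O(\rho^2)$, it turns the link on only as follows. The harvest is zero in the probing frame, the link confirms $j\ge1$ frames later, and the harvest stays zero through the confirming frame. Let $\chi=1$ if no neighbor of $k$ is on in $\mathbf c$, and $\chi=0$ otherwise. The probe removes $\chi$ packets, so the probability of turning on is

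$$\rho\sum_{j\ge1}h^{j+1}\Pr\{\mathrm{Bin}(j,\lambda_k)-\chi\equiv-1 \bmod L\}+O(\rho^2).$$

As $L\to\infty$, the sum tends to $\chi\eta_k$, where $\eta_k=\sum_{j\ge1}h^{j+1}(1-\lambda_k)^j>0$. Simultaneous label changes have frequency $O(\rho^3)$.

Thus (4) holds, with $\delta\to0$ as $L\to\infty$, for the following generator. A link with no on neighbor turns on at rate $\eta_k$, and an on link turns off at rate $\kappa_k(1-h)\Pr\{X_k=x\}$. Choose $\kappa_k$ so that the ratio of these rates is $\nu_k$. Then $\pi$ satisfies detailed balance. It is the only stationary law, because the all-off state is reachable from every state. Take $L$ large and then $\rho$ small, and apply Lemma 3. ∎

## Appendix E: Proof of Theorem 3

A finite average queue makes the time-averaged laws of the state tight. Since the state space is countable, a stationary law exists. We work under this law.

If $X_k\equiv0$ or $X_k\equiv b$, then $E_k(t)$ is monotone, and hence constant in stationarity. Conditioning on $\mathbf E$ reduces these cases to $B=0$.

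### 1) Level crossing

Let $\tilde Q_k(t)=[Q_k(t)-R_k(t)]^+$, and let $f_i$ be the probability that all of group $i$ is silent. For $k$ in group 1, upward and downward crossings between $q$ and $q+1$ balance:

$$\lambda\Pr\{\tilde Q_k=q\}=p_k(q+1)\Pr\{Q_k=q+1,\ \text{group 2 is silent}\}.$$

Summing over $q$ shows that each link has departure rate $\lambda$. Hence $\lambda\le1/2$ and $f_1,f_2\ge\lambda$. The identity also shows that $p_k(\tilde Q_k+1)>0$ almost surely. Dividing by $p_k(q+1)$ before summing gives

$$\mathbb E\left[\frac1{p_k(\tilde Q_k+1)}\right]\le\frac{f_2}{\lambda}.\tag{7}$$

The same holds with the groups exchanged.

Given $\tilde{\mathbf Q}(0)$, the links transmit independently in frame 1, with probabilities $\tau_k\ge\lambda p_k(\tilde Q_k(0)+1)$. Let $S$ be the sum of $\tau_k$ over group 1. Using $e^{-S}\le1/(eS)$, the Cauchy–Schwarz inequality and (7),

$$f_1\le\mathbb E\frac1{eS}\le\frac1{eM^2}\sum_{k\in\text{group 1}}\mathbb E\frac1{\tau_k}\le\frac{f_2}{eM\lambda^2}.$$

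Together with the symmetric inequality, this gives $eM\lambda^2\le1$, the first bound in (3).

### 2) Open frames and dormant links

Call a frame *open* if at least one group is silent. An open frame has *type 1* if group 1 is silent, and *type 2* otherwise. Let $f\ge\max(f_1,f_2)$ be the probability of an open frame.

Put $m=\lfloor1/\lambda\rfloor$, so that $1/2\le\lambda m\le1$. Let $N$ count the open frames among $1,\dots,m$. Then $\mathbb EN=fm\ge1/2$.

Write $q_k=\tilde Q_k(0)$. When $N\ge1$, call a level $q$ *low* for link $k$ if $p_k(q)\le1/(16N)$. Call the link *dormant* if both $q_k$ and $q_k+1$ are low. A dormant link has $N\le1/(16p_k(q_k+1))$, so (7) gives

$$\mathbb E[N\,\mathbf 1\{k\text{ is dormant}\}]\le\frac{f}{16\lambda}\le\frac{\mathbb EN}8 .$$

Let $Z$ be the number of dormant links. Summing over the $2M$ links gives $\mathbb E[N\mathbf 1\{Z>M/2\}]\le\mathbb EN/2$. Therefore

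$$\mathbb E[N\,\mathbf 1\{Z\le M/2\}]\ge1/4.\tag{8}$$

We show that (8) is impossible when $M\lambda$ is large.

### 3) Decoupling

Fix $\mathbf q=(q_k)_k$ and a *pattern*, meaning the times $1\le s_1<\dots<s_N\le m$ and the types of the open frames. With $s_0=0$, define

$$g_j=s_j-s_{j-1},\qquad \tilde g_j=\min(g_j,m/N).$$

Let $\mathcal J_k$ be the set of indices $j$ whose type is the group of link $k$.

Run an isolated copy of link $k$ from $q_k$, using that link's own arrivals and random choices. A transmission by the copy is served exactly at the times $s_j$ with $j\notin\mathcal J_k$. The copy *fails* if it transmits at a time $s_j$ with $j\in\mathcal J_k$. Let $v_k$ be its probability of failure.

If the network produces the pattern, then every link agrees with its copy and no copy fails. The copies are independent, so

$$\Pr\{\text{pattern}\mid\mathbf q\}\le\exp\Big(-\sum_kv_k\Big).\tag{9}$$

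**Lemma 4 (Cost of Silence).** If link $k$ is not dormant, there are weights $\alpha_i\in(0,1]$, $i\in\mathcal J_k$, such that

$$v_k\ge\frac{\lambda}{512}\sum_{i\in\mathcal J_k}\alpha_i\tilde g_i,\qquad\sum_{i\in\mathcal J_k}\ln\frac1{\alpha_i}\le2N .$$

*Proof:* Let $a$ be the largest low level not exceeding $q_k$, with $a=-1$ if there is none. Let $I=[a,\max(q_k,a+1)]$. Since the link is not dormant, no level of $I$ above $a$ is low.

Put $p=p_k(a+1)$, $\beta=(1-2p)^+$ and $\ell=\min(N,\lceil1/(4p)\rceil)$. With the convention $0^0=1$,

$$p\ell\ge1/16,\qquad\beta^{\ell-1}\ge1/2.\tag{10}$$

Split $\{1,\dots,N\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Write $i\sim j$ for indices in the same block, and define

$$\alpha_i=\frac1\ell\,\#\{j\in\mathcal J_k:\ j\ge i,\ j\sim i\}.$$

A block containing $d$ indices of $\mathcal J_k$ contributes $\ln(\ell^d/d!)\le\ell$ to $\sum\ln(1/\alpha_i)$. The total is at most $\ell\lceil N/\ell\rceil\le2N$, which is the second claim.

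Since $\lambda\sum_i\tilde g_i\le1$, the first claim is immediate if $v_k>1/16$. Assume $v_k\le1/16$, and kill the copy when it fails or leaves $I$. Leaving upward requires an arrival, which has probability $1-(1-\lambda)^m\le3/4$. Leaving downward requires a transmission from level $a$ in an open frame, which has probability at most $1/16$. So the copy is alive at the start of each frame $1,\dots,m$ with probability at least $1/8$.

Let $z_t$ and $z'_t$ be the probabilities of being alive at levels $a$ and $a+1$ at the start of frame $t$. Define $\psi_1=\lambda$. Put $\psi_{t+1}=\lambda+\beta\psi_t$ if frame $t$ is open, and $\psi_{t+1}=\lambda+\psi_t$ otherwise. Then $\psi_t\le\lambda t\le1$ for $t\le m$. We claim that

$$z'_t\ge\psi_tz_t.\tag{11}$$

Let $\tilde z_t$ and $\tilde z_t'$ be the corresponding probabilities after the transmission step. The arrival step gives

$$z_{t+1}=(1-\lambda)\tilde z_t,\qquad z_{t+1}'=(1-\lambda)\tilde z_t'+\lambda\tilde z_t .$$

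Hence $\tilde z_t'\ge\psi\tilde z_t$ implies $z_{t+1}'\ge(\psi+\lambda)z_{t+1}$. Taking $\psi=0$ proves (11) for $t=1$. In a frame that is not open, the transmission step changes nothing. In an open frame, $\tilde z_t'\ge(1-p)z_t'$ and $\tilde z_t\le z_t+pz_t'$. If $\beta>0$, the induction hypothesis gives

$$\beta\psi_t\tilde z_t\le(1-2p)z_t'+pz_t'\le\tilde z_t' .$$

The bound $\beta\psi_t\tilde z_t\le\tilde z'_t$ is trivial if $\beta=0$. This proves (11). Solving the recursion and using (10),

$$\psi_{s_j}=\lambda\sum_{i\le j}\beta^{j-i}g_i\ge\frac\lambda2\sum_{i\le j,\ i\sim j}\tilde g_i .$$

Now let $j\in\mathcal J_k$. If $z_{s_j}\ge1/16$, the copy first fails at time $s_j$ with probability at least

$$pz'_{s_j}\ge\frac{\lambda}{512\,\ell}\sum_{i\le j,\ i\sim j}\tilde g_i.\tag{12}$$

Otherwise, it is alive above $a$ with probability at least $1/16$. It then first fails at $s_j$ with probability at least $1/(256N)$. This also exceeds the right side of (12), because $\lambda\tilde g_i\le1/N$. These events are disjoint for different $j$, and summing over $j\in\mathcal J_k$ proves the first claim. ∎

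### 4) Summing over patterns

Match the links of group 1 with those of group 2 in $M$ pairs. If $Z\le M/2$, at least $M/2$ pairs $(k,k')$ contain no dormant link. For such a pair, $\mathcal J_k$ and $\mathcal J_{k'}$ partition $\{1,\dots,N\}$. Lemma 4 thus supplies weights $\alpha_1,\dots,\alpha_N$ with $\sum_i\ln(1/\alpha_i)\le4N$. Also,

$$\sum_i\ln(g_i/\tilde g_i)\le\sum_ig_iN/m\le N .$$

The arithmetic–geometric mean inequality and $e^s\ge1+s$ now give

$$v_k+v_{k'}\ge\frac{\lambda N}{512e^5}\exp\Big(\frac1N\sum_i\ln g_i\Big)\ge\frac{\lambda}{512e^5}\sum_i(1+\ln g_i).$$

Suppose that $M\lambda\ge3072e^5$. By (9), every pattern with $Z\le M/2$ then has conditional probability at most $\prod_i(eg_i)^{-3}$. A pattern is determined by its gaps and types, and $2e^{-3}\sum_{g\ge1}g^{-3}<1/8$. Hence

$$\mathbb E[N\,\mathbf 1\{Z\le M/2\}]\le\sum_{N\ge1}N8^{-N}=\frac8{49}<\frac14,$$

which contradicts (8). Therefore $\lambda<6144e^5/K<10^6/K$. ∎

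## References

[1] H. Huang and V. K. N. Lau, "Decentralized delay optimal control for interference networks with limited renewable energy storage," arXiv:1202.2113, 2012.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[4] S. Rajagopalan, D. Shah, and J. Shin, "Network adiabatic theorem: An efficient randomized protocol for contention resolution," *Proc. ACM SIGMETRICS*, 2009.

[5] P. Chaporkar and A. Proutiere, "Optimal distributed scheduling in wireless networks under the SINR interference model," arXiv:1305.0384, 2013.

[6] J. R. Marden, H. P. Young, and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, 2014.

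[7] S. Ramakrishnan and V. Ramaiyan, "Completely uncoupled algorithms for network utility maximization," arXiv:1809.05716, 2018.

[8] J. Park and M. van der Schaar, "Medium access control protocols with memory," *IEEE/ACM Trans. Netw.*, 2010.

[9] A. L. Stolyar, "Dynamic distributed scheduling in random access networks," *J. Appl. Probab.*, 2008.

[10] L. A. Goldberg, M. Jerrum, S. Kannan, and M. Paterson, "A bound on the capacity of backoff and acknowledgment-based protocols," *SIAM J. Comput.*, 2004.

[11] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[12] J. Jeon and A. Ephremides, "On the stability of random multiple access with stochastic energy harvesting," arXiv:1112.5995, 2011.

[13] A. Biason, S. Dey, and M. Zorzi, "A decentralized optimization framework for energy harvesting devices," arXiv:1701.02081, 2017.

[14] L. Peshkin, N. Meuleau, and L. P. Kaelbling, "Learning policies with external memory," *Proc. ICML*, 1999.

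[15] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.
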